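# Aspiration Learning Can Cycle in 2×2 Games and Approximate Any Dynamics in Larger Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the satisficing rule of Cho and Matsui (2005), under which a player tends to switch actions when his payoff falls short of his average past payoff. We show that their convergence results for symmetric 2×2 games extend neither to asymmetric games nor to games with more actions. For every level of inertia, there is an open set of 2×2 games in which, under every sufficiently steep switching function, average payoffs circle forever near a fixed quadrilateral with positive probability. For inertia between 1/3 and 2/3 and steep switching functions of a regular shape, such as the logistic, there is an open set in which this happens with probability one. If a switching player picks uniformly among his other actions, every continuous vector field on $[0,1]^n$, $n\ge2$, is uniformly approximated, under steep switching functions, by the mean dynamics of a finite $n$-player game with strictly dominant actions. The number of actions and the size of the payoffs grow with the accuracy.

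**Keywords.** aspiration, limit cycle, matching pennies, mean dynamics, satisficing, stochastic approximation

## 1 Introduction

A satisficing player (Simon (1955)) judges an action against a standard, his aspiration level, and abandons the action when it disappoints him. If the standard is his own average payoff, then each new observation carries less weight than the last, and one may expect the standard to settle. This paper asks whether it must.

Cho and Matsui (2005, CM) study this rule in symmetric 2×2 games.[^1] They smooth the switching decision by a steep sigmoid function, derive the mean dynamics of the aspiration levels, and obtain convergence to the neighborhood of a few payoff vectors. The exception is one range of prisoners' dilemmas, where Posch, Pichler, and Sigmund (1999) suggest a possible cycle and CM establish only local stability. CM leave asymmetric 2×2 games to the reader, and observe that their method also applies in principle to more actions. We show that the method carries over in both directions, but that convergence fails in both.

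Our first result concerns asymmetric matching pennies. A higher aspiration of player 1 can benefit player 2, while a higher aspiration of player 2 harms player 1. We give explicit inequalities under which this feedback produces an attracting closed orbit, a quadrilateral whose size does not shrink with the perturbation. For every level of inertia, the inequalities hold on an open set of games, and play follows the orbit with positive probability under every sufficiently steep sigmoid. For inertia between 1/3 and 2/3 and regular sigmoids, we obtain open sets of games in which the probability is one. Neither average payoffs nor empirical frequencies then have a limit.

Our second result says that, with enough actions, the rule places essentially no restriction on the mean dynamics. Suppose that a switching player chooses uniformly among his other actions. Any continuous vector field on the unit cube of dimension $n\ge2$ is then approximated by the mean dynamics of one $n$-player game, simultaneously for all sufficiently steep sigmoids. The game is large and has large payoffs, but each player has a strictly dominant action. Symmetric two-player games can therefore have any finite number of cycles, and three players can track a strange attractor, each with positive probability.

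Karandikar, Mookherjee, Ray, and Vega-Redondo (1998) and Chasparis, Arapostathis, and Shamma (2013) obtain efficient play from aspirations with a constant gain and rare trembles. We take the uniform switching rule from the latter paper. Masuda and Nakamura (2011) simulate a related model. We know of no earlier proof of almost sure nonconvergence for the rule of CM, or of an approximation theorem for its mean dynamics.

Cycles are familiar from other learning rules. Fictitious play and its smoothed version converge in nondegenerate 2×2 games (Miyasawa (1961), Benaïm and Hirsch (1999)), and the cycle of Shapley (1964) uses three actions. Biggar and Papadimitriou (2026) study the stability of such cycles. Posch (1997) finds cycling with positive probability for a reinforcement rule in 2×2 games. Our description of the quadrilateral uses ideas from the piecewise linear networks of Glass and Pasternack (1978) and from the treatment of Shapley polygons by Gaunersdorfer and Hofbauer (1995). The second result is in the tradition of Debreu (1974), Smale (1976) and, for replicator dynamics, Andrade, Frongillo, and Piliouras (2021). Its difficulty is that the same payoffs determine both when players switch and where their aspirations move. We separate these two roles by means of rarely played actions.

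Section 2 describes the model and Section 3 works out an example. Section 4 collects the probabilistic tools. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

[^1]: Our account of CM is based on the version of May 12, 2003.

## 2 Model

There are $n\ge2$ players. Player $i$ has a finite set of at least two actions and a payoff function $u_i$. Let $V$ be the convex hull of the payoff vectors $u(s)$. The first outcome $s_1$ is arbitrary, and all results hold for every choice of it. The aspiration vector is

$$a_t=\frac1t\sum_{k=1}^t u(s_k).\tag{2.1}$$

Fix the *inertia* $p\in(0,1)$ and put $q=1-p$. As in CM, a *sigmoid* is a continuously differentiable, weakly increasing function $h_i:\mathbb R\to(0,1)$ with limits $p$ at $-\infty$ and $1$ at $+\infty$. In period $t+1$, independently across players, player $i$ keeps his action with probability $h_i(u_i(s_t)-a_{i,t})$. Otherwise he chooses uniformly among his other actions. For 2×2 games this is the perturbed model of CM.

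Let $\overline h(x)=p+q\mathbf 1_{x\ge0}$. We measure the steepness of $h=(h_1,\dots,h_n)$ by

$$d(h)=\inf\{\epsilon>0:\ |h_i(x)-\overline h(x)|\le\epsilon\ \text{ for all } i \text{ and all } |x|\ge\epsilon\}.$$

Convergence of the graphs to that of $\overline h$, which CM assume, implies $d(h)\to0$.

If the aspiration vector is frozen at $a\in\mathbb R^n$, outcomes form a Markov chain with a positive transition matrix $P(a)$. Let $\sigma_a$ be its invariant distribution. The *mean dynamics* are

$$\dot a=\Psi(a)=\sigma_au-a,\tag{2.2}$$

where $\sigma_au=\sum_s\sigma_a(s)u(s)$. The field $\Psi$ is continuously differentiable, and we write $\Phi_\tau$ for its flow. Since $\Phi_\tau(a)\in e^{-\tau}a+(1-e^{-\tau})V$, the set $V$ is forward invariant and attracts every orbit.

We shall repeatedly use the fact that the invariant distribution is a smooth function of the transition matrix near any matrix for which it is unique. We write $N_\rho(\cdot)$ for the open $\rho$-neighborhood of a set.

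## 3 Example

Let $p=1/2$ and consider the game

$$\begin{array}{c|cc} & C & D\\\hline C & 10,\,0 & 0,\,5\\ D & 0,\,2 & 3,\,0\end{array}\tag{3.3}$$

Player 1 wins if the actions match, and player 2 wins otherwise. While $0<a_1<10$ and $0<a_2<5$, the loser is dissatisfied and the winner of a large prize is satisfied. What varies is whether the small prizes, 3 and 2, are satisfactory. Listing outcomes in the order $CC,CD,DC,DD$, the step function $\overline h$ gives the following table.

| Region | Invariant distribution | Expected payoffs |
|---|---|---|
| $a_1<3,\ a_2<2$ | $(1,1,1,1)/4$ | $(13/4,\ 7/4)$ |
| $a_1>3,\ a_2<2$ | $(2,3,1,2)/8$ | $(13/4,\ 17/8)$ |
| $a_1>3,\ a_2>2$ | $(2,4,1,3)/10$ | $(29/10,\ 11/5)$ |
| $a_1<3,\ a_2>2$ | $(1,2,2,3)/8$ | $(19/8,\ 7/4)$ |

Each expected payoff vector lies in the next region, so aspirations turn counterclockwise around $(3,2)$. To see that they do not spiral in, let

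$$U(a)=\tfrac13\left[16(3-a_1)^++26(a_1-3)^++28|a_2-2|\right].$$

In each of the four regions, $\dot U=1-U$. Hence orbits approach the quadrilateral $U=1$, whose vertices are

$$(45/16,\,2),\quad(3,\,53/28),\quad(81/26,\,2),\quad(3,\,59/28).$$

One lap takes $\log10$ units of time. Period $t$ corresponds to time $\log t$, so the average payoffs return to where they were each time the length of the history is multiplied by ten.

This calculation ignores the randomness of play. It also ignores the rest point that the smooth field $\Psi$ must have inside the cycle. The next two sections deal with both.

## 4 Stochastic approximation

The two lemmas of this section adapt standard arguments, due to Benveniste, Métivier, and Priouret (1990), Pemantle (1990) and Benaïm (1999). We prove them in the form that we need.

**Lemma 4.1** *Fix a game with nonconstant $u$, and fix the sigmoids.*

[1] *Given $T,\delta>0$, let $A_N$ be the event that*
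$$|a_{\lfloor te^\tau\rfloor}-\Phi_\tau(a_t)|\le\delta\qquad\text{for all } t\ge N \text{ and } \tau\in[0,T].$$
*There is a constant $c$ such that $\Pr(A_N\mid s_1,\dots,s_N)\ge1-c/N$ for all large $N$. In particular, some $A_N$ occurs with probability one.*

[2] *Suppose that, for some inner product, $\langle a-a^*,\Psi(a)\rangle\ge0$ for all $a$ near $a^*$. Then $\Pr(a_t\to a^*)=0$.*

**Proof.** See Appendix A.

**Definition 4.2** *Let $\varphi$ be a continuous semiflow on a compact set $K\subset\mathbb R^n$. A nonempty compact set $\mathcal K$ in the interior of $K$ is an attractor of $\varphi$ if it is invariant and $\operatorname{dist}(\varphi_\tau(a),\mathcal K)\to0$ as $\tau\to\infty$, uniformly in $a\in K$.*

**Definition 4.3** *The sequence $a_t$ $\rho$-follows $\mathcal K$ if, for every sufficiently large $t$, there is $b\in\mathcal K$ such that*
$$|a_{\lfloor te^\tau\rfloor}-\varphi_\tau(b)|<\rho\qquad\text{for all }\tau\in[0,1/\rho].$$

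If $\mathcal K$ is a closed orbit of period at most $1/\rho$, the set of limit points of such a sequence is within Hausdorff distance $\rho$ of $\mathcal K$. For small $\rho$, the sequence therefore does not converge.

**Lemma 4.4** *Let $\mathcal K$ be an attractor of a semiflow $\varphi$ on $K$, and let $\rho>0$. There exist $T,\delta>0$ such that, whenever the mean dynamics satisfy*
$$|\Phi_\tau(a)-\varphi_\tau(a)|\le\delta\qquad\text{for all } a\in K \text{ and } \tau\in[0,T],\tag{4.4}$$
*the sequence $a_t$ $\rho$-follows $\mathcal K$ with positive probability. It does so almost surely on the event that it has a limit point whose forward $\Phi$-orbit meets $K$.*

**Proof.** See Appendix B.

## 5 Analysis

### 5.1 Asymmetric matching pennies

Consider a 2×2 game with

$$\begin{aligned}u_1(CC)>u_1(DD)>l_1&:=\max\{u_1(CD),u_1(DC)\},\\ u_2(CD)>u_2(DC)>l_2&:=\max\{u_2(CC),u_2(DD)\}.\end{aligned}\tag{5.5}$$

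We say that a player *wins* at his two best outcomes and *loses* at the other two. Put

$$a^\circ=(u_1(DD),u_2(DC)),\qquad z=a-a^\circ,\qquad\mathcal R=(l_1,u_1(CC))\times(l_2,u_2(CD)).$$

Define $\xi,\eta\in[0,1]$ by $q\xi=1-h_1(-z_1)$ and $q\eta=1-h_2(-z_2)$. Thus $q\xi$ and $q\eta$ are the probabilities of switching after winning the small prize. As $d(h)\to0$, uniformly on compact subsets of $\mathcal R$, the matrix $P(a)$ differs by $o(1)$ from

$$\begin{bmatrix}p&q&0&0\\0&p&0&q\\q(1-q\eta)&q^2\eta&p(1-q\eta)&pq\eta\\q^2\xi&pq\xi&q(1-q\xi)&p(1-q\xi)\end{bmatrix}.\tag{5.6}$$

This matrix is irreducible, and its invariant distribution is proportional to

$$w(\xi,\eta)=(1-q\eta+q\xi\eta,\ \ 1+p\xi+p\xi\eta,\ \ 1-q\xi,\ \ 1+p\eta).$$

Let $W=\sum_sw_s$ and $(F,G)=\sum_sw_s\,(u(s)-a^\circ)$. These functions are affine in each of $\xi$ and $\eta$, and

$$\Psi(a)=\frac{(F,G)}{W}(\xi,\eta)-z+o(1)\tag{5.7}$$

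uniformly on compact subsets of $\mathcal R$.

Let $e_0=(-1,0)$, $e_1=(0,-1)$, $e_2=(1,0)$ and $e_3=(0,1)$, with indices taken modulo 4. Let $Q_k$ be the quadrant of the $z$-plane spanned by $e_k$ and $e_{k+1}$. In the interiors of $Q_0,\dots,Q_3$, the pair $(\xi,\eta)$ tends to $(0,0),(1,0),(1,1),(0,1)$, respectively. Denote the corresponding values by $F_k,G_k,W_k$, and let $b_k=(F_k,G_k)/W_k$. The *limit dynamics* are

$$\dot z=b_k-z\qquad\text{in }Q_k.\tag{5.8}$$

Assume that each $b_k$ lies in the interior of the next quadrant:

$$F_0,F_1>0>F_2,F_3,\qquad G_1,G_2>0>G_0,G_3.\tag{5.9}$$

Then $b_k=-\alpha_ke_k+\beta_ke_{k+1}$ with $\alpha_k,\beta_k>0$, and solutions of (5.8) cross every half-axis transversally and counterclockwise. Define

$$\lambda_1=\left|\frac{F_1F_3}{F_0F_2}\right|,\qquad\lambda_2=\left|\frac{G_0G_2}{G_1G_3}\right|,\qquad\lambda=\lambda_1\lambda_2=\prod_k\frac{\beta_k}{\alpha_k}.$$

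Suppose $\lambda>1$, and consider the equations

$$\beta_kv_{k+1}-\alpha_kv_k=1,\qquad k=0,\dots,3.\tag{5.10}$$

Going once around gives $v_k=c_k+v_k/\lambda$, where $c_k\ge1/\beta_{k-1}$. Hence (5.10) has a unique solution, and it is positive.

Let $U$ be the function of $z$ that is linear on each quadrant and satisfies $U(e_k)=v_k$. By (5.10), the linear function that agrees with $U$ on $Q_k$ equals one at $b_k$. Therefore

$$\dot U=1-U\tag{5.11}$$

along (5.8). In particular, solutions stay away from $z=0$, and by transversality they define a continuous semiflow $\varphi$ on $\mathbb R^2\setminus\{a^\circ\}$.

The quadrilateral $\Gamma=\{U=1\}$ is a closed orbit of $\varphi$, and it attracts compact sets uniformly. Its side in $Q_k$ is traversed in time

$$\log\Big(1+\frac1{\alpha_kv_k}\Big)=\log\frac{\beta_kv_{k+1}}{\alpha_kv_k},$$

so its period is $\log\lambda$.

**Theorem 5.1** *Suppose that (5.5) and (5.9) hold, that $\lambda>1$, and that $\Gamma\subset\mathcal R$. For every $\rho>0$ there is $\epsilon>0$ such that, if $d(h)<\epsilon$, then $a_t$ $\rho$-follows $\Gamma$ with positive probability. For every $p\in(0,1)$, these hypotheses hold on a nonempty open set of 2×2 games.*

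**Proof.** See Appendix C.

Steepness alone cannot give probability one. The field $\Psi$ has a zero $a^*$ in $V$. If each $h_i$ is flattened on short intervals around the numbers $u_i(s)-a_i^*$, without changing its values at those numbers, then $\Psi(a)=a^*-a$ near $a^*$, and $a^*$ becomes an attractor.

Call a sigmoid $H$ *regular* if $H'>0$ everywhere and $H'(x)\to0$ as $|x|\to\infty$. Examples are $p$ plus $q$ times the logistic, normal or Cauchy distribution function.

**Theorem 5.2** *Let $H_1,H_2$ be regular sigmoids, and let $h_i(x)=H_i(x/\epsilon)$. Take a game that satisfies (5.5) and (5.9), in which all four losing payoffs are zero and $\lambda_1,\lambda_2>1$. This game, and every game sufficiently close to it, has the following property: for every $\rho>0$ and all sufficiently small $\epsilon$, the sequence $a_t$ $\rho$-follows the game's quadrilateral $\Gamma$ with probability one. Such games exist for every $p\in(1/3,2/3)$.*

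**Proof.** See Appendix D.

In (3.3) with $p=1/2$, we have $(F_k)=(1,1,-\frac12,-\frac52)$ and $(G_k)=(-1,\frac12,1,-1)$. Thus $\lambda_1=5$ and $\lambda_2=2$, and Theorem 5.2 applies.

### 5.2 Games with many actions

We now build games with prescribed mean dynamics on $[0,1]^n$. Each player has $3m$ *ordinary* actions: $m$ red, $m$ white and $m$ gold. He also has $L$ *probes*. A probe is labeled by a vector $\theta\in\mathbb R^n$, a sign $\pm$ and a weight $c>0$. Put $\nu=1/(3m+L)$.

All payoffs equal $-2$, with the following exceptions. Suppose that exactly one player, $i$, uses a probe, with label $(\theta,\pm,c)$. Then:

- a player $j\ne i$ receives $\theta_j$ if his own action is red;
- player $i$ receives $\theta_i$ if all other players use white actions;
- player $i$ receives $\pm c/(q\nu)$ if all other players use gold actions.

When $m$ is large, probes are rarely played and hardly interfere with one another. The payoffs $\theta_j$ then contribute almost nothing to the averages, but they determine how long the players stay at gold while the probe is in use. The large payoff at gold converts this duration into a drift of $a_i$. We show that the duration depends on all $n$ comparisons of $a_j$ with $\theta_j$ jointly, so that suitable combinations of probes produce the indicator function of an orthant. Sums of such indicators approximate any continuous function. A small modification supplies dominant actions.

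**Theorem 5.3** *Let $n\ge2$, $p\in(0,1)$ and $\delta>0$, and let $f:[0,1]^n\to\mathbb R^n$ be continuous. There are a finite $n$-player game, in which every player has a strictly dominant action, and a number $\epsilon>0$ such that*
$$\sup_{a\in[0,1]^n}|\Psi(a)-f(a)|<\delta\qquad\text{whenever } d(h)<\epsilon.$$
*If $n=2$ and $f_2(a_1,a_2)=f_1(a_2,a_1)$, the game can be taken to be symmetric.*

**Proof.** See Appendix E.

**Corollary 5.4** *Let $n\ge2$, $p\in(0,1)$ and $\rho>0$. Let $\mathcal K_1,\dots,\mathcal K_r$ be attractors of a Lipschitz vector field $f$ on $[0,1]^n$, each relative to a compact forward invariant set in the open cube. There is a finite $n$-player game with strictly dominant actions such that, for all sufficiently steep sigmoids and each $k$, the sequence $a_t$ $\rho$-follows $\mathcal K_k$ with positive probability. The game can be taken to be symmetric under the condition in Theorem 5.3.*

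**Proof.** By Gronwall's inequality, applied with the Lipschitz constant of $f$, condition (4.4) holds for all $r$ attractors once $\sup|\Psi-f|$ is small enough. Apply Theorem 5.3 and Lemma 4.4. *Q.E.D.*

For example, take finitely many disjoint smooth simple closed curves in $\{0<a_1<a_2<1\}$. Choose a field, supported in thin annuli around them, for which each curve is an attracting closed orbit, and extend it by reflection in the diagonal. We obtain one symmetric game in which each curve is followed with positive probability. With three players, $\mathcal K_1$ may be a rescaled Lorenz attractor.

## 6 Conclusion

Averaging past payoffs does not make aspirations converge. Asymmetry alone can keep two players with two actions oscillating with probability one, and with more actions the mean dynamics can be approximately anything.

The results have limits. We exhibit almost sure cycling only for $1/3<p<2/3$; for other levels of inertia, and for the large games, we prove positive probability only. Theorem 5.3 uses payoffs that are large relative to the cube, and we do not know which fields can be approximated under a fixed bound on payoffs. Finally, nothing here bears on the case of the symmetric prisoners' dilemma that CM leave undecided.

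## A Proof of Lemma 4.1

Let $\psi_a=\sum_{k\ge1}(P(a)^ku-\sigma_au)$, a function from outcomes to $\mathbb R^n$. It is continuously differentiable in $a$, and

$$P(a)(u+\psi_a)=\psi_a+\sigma_au.\tag{A.12}$$

Define

$$y_t=a_t+\frac{\psi_{a_t}(s_t)}t,\qquad \mu_{t+1}=(u+\psi_{a_t})(s_{t+1})-\big[P(a_t)(u+\psi_{a_t})\big](s_t).$$

The $\mu_t$ are bounded martingale differences. By (A.12),

$$u(s_{t+1})=\sigma_{a_t}u+\mu_{t+1}+\psi_{a_t}(s_t)-\psi_{a_t}(s_{t+1}).$$

Substitute this into $a_{t+1}-a_t=(u(s_{t+1})-a_t)/(t+1)$. Since $a_t\in V$, and $\psi$ and $\Psi$ are locally Lipschitz, we obtain

$$y_{t+1}=y_t+\frac1t\big(\Psi(y_t)+\mu_{t+1}\big)+O(t^{-2}),\tag{A.13}$$

with a deterministic constant. Below, probabilities are conditional on $s_1,\dots,s_N$.

[1] Fix $\delta'>0$. By Doob's inequality, $\sup_{t\ge N}|\sum_{k=N}^t\mu_{k+1}/k|\le\delta'$ except with probability $O(1/N)$. On this event, (A.13) gives

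$$\Big|a_{\lfloor te^\tau\rfloor}-a_t-\int_0^\tau\Psi(a_{\lfloor te^r\rfloor})\,dr\Big|\le2\delta'+O(1/N)$$

for all $t\ge N$ and $\tau\le T$. For small $\delta'$ and large $N$, Gronwall's inequality yields $A_N$.

[2] We follow the argument of Pemantle (1990), using the norm of the given inner product. The function $u+\psi_a$ is not constant, since otherwise (A.12) would make $\psi_a$, and hence $u$, constant. The entries of $P(a)$ are bounded away from zero on $V$. By compactness, the conditional expectation of $|\mu_{t+1}|^2$ is at least some $2c_1>0$.

Let $X_t=|y_t-a^*|$ and $\kappa=\sqrt{c_1}/2$. For large $N$, let $\tau$ be the first $t\ge N$ with $X_t\ge\kappa/\sqrt N$. For $N\le t<\tau$, (A.13) shows that the conditional mean of $X_{t+1}^2-X_t^2$ is at least $c_1/t^2$. If $\tau>N$, then also $X_{t\wedge\tau}^2\le2\kappa^2/N$ for all $t\ge N$. Hence $c_1\Pr(\tau=\infty)/N\le2\kappa^2/N$, that is, $\Pr(\tau=\infty)\le1/2$.

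Let $B$ be a ball around $a^*$ on which the hypothesis holds. Let $n_t=(y_t-a^*)/X_t$, with $n_t=0$ if $X_t=0$. While $y_t\in B$, convexity of the norm gives

$$X_{t+1}\ge X_t+\langle n_t,\mu_{t+1}\rangle/t-O(t^{-2}).$$

The martingale $\sum_{k\ge\tau}\langle n_k,\mu_{k+1}\rangle/k$ has variance at most $c_2/N$. By the one-sided Chebyshev maximal inequality, it stays above $-\kappa/(2\sqrt N)$ forever with probability at least $c_3=\kappa^2/(\kappa^2+4c_2)$. In that case, $X_t\ge\kappa/(4\sqrt N)$ from time $\tau$ on, unless $y_t$ leaves $B$.

Let $E$ be the event that $y_t\to a^*$ and $y_t\in B$ for all $t\ge N_0$. We have shown that $\Pr(E\mid s_1,\dots,s_N)\le1-c_3/2$ for all large $N$. Lévy's zero-one law gives $\Pr(E)=0$. Take the union over $N_0$. *Q.E.D.*

## B Proof of Lemma 4.4

Choose $\delta<\rho/3$ so that $N_{3\delta}(\mathcal K)\subset K$, and so that the $\varphi$-orbits of any two points of $K$ at distance at most $3\delta$ stay within $\rho/3$ of each other up to time $1/\rho$. Choose $T_0\ge1/\rho$ such that $e^{T_0}$ is an integer and $\varphi_\tau(K)\subset N_\delta(\mathcal K)$ for all $\tau\ge T_0$. Let $T=2T_0$.

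Suppose that $A_N$ occurs and that $a_t\in K$ for some $t\ge N$. By (4.4), $a_k\in N_{3\delta}(\mathcal K)\subset K$ for $te^{T_0}\le k\le te^{2T_0}$. By induction, this holds for all $k\ge te^{T_0}$. For such $k$, pick $b\in\mathcal K$ within $3\delta$ of $a_k$. Then

$$|a_{\lfloor ke^\tau\rfloor}-\varphi_\tau(b)|\le2\delta+\rho/3<\rho\qquad\text{for }\tau\le1/\rho,$$

so the sequence $\rho$-follows $\mathcal K$.

The map $\Phi_{T_0}$ sends $K$ into $N_{2\delta}(\mathcal K)$, and all $\Phi$-orbits approach $V$. Hence $V$ meets the open set $N_{3\delta}(\mathcal K)$. For every large $N$, some history of length $N$ that starts with $s_1$ therefore has $a_N\in K$. This history has positive probability, and Lemma 4.1 [1] gives the first assertion.

Finally, let $b$ be a limit point of $a_t$ with $\Phi_\tau(b)\in K$. Then $\Phi_{\tau+T_0}$ maps a neighborhood of $b$ into $N_{2\delta}(\mathcal K)$. Apply Lemma 4.1 [1] with every integer horizon. Outside a null set that does not depend on $b$, it follows that $a_t\in K$ infinitely often. This gives the second assertion. *Q.E.D.*

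## C Proof of Theorem 5.1

**Lemma C.1** *Assume (5.5), (5.9) and $\lambda>1$. Let $K\subset\mathcal R\setminus\{a^\circ\}$ be compact and forward invariant under $\varphi$. For every $T$, we have $\Phi_\tau(a)\to\varphi_\tau(a)$ uniformly on $K\times[0,T]$ as $d(h)\to0$.*

**Proof.** Take sigmoids with $d(h)\to0$ and initial points converging to some $a\in K$. The solutions are uniformly Lipschitz on $[0,T]$, so a subsequence converges uniformly. It suffices to identify the limit path as $\varphi_\tau(a)$.

By (5.7), the limit solves (5.8) while it is in $\mathcal R$ and off the axes. Near a point of $\mathcal R$ with $z_1=0$ and $z_2<0$, we have $\eta\to0$ and $F(\xi,0)\ge\min(F_0,F_1)>0$. Thus $\Psi_1$ exceeds a positive constant on a fixed neighborhood of that point, and the limit path crosses the half-axis at once, counterclockwise. By (5.9), the same holds at the other three half-axes. The limit therefore equals $\varphi_\tau(a)$ as long as it remains in $\mathcal R\setminus\{a^\circ\}$. Since $\varphi_\tau(a)$ stays in $K$, this covers all of $[0,T]$. *Q.E.D.*

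For small $r>0$, the set $K=\{|U-1|\le r\}$ lies in $\mathcal R\setminus\{a^\circ\}$. By (5.11), it is forward invariant and has $\Gamma$ as an attractor. Lemmas C.1 and 4.4 give the first assertion of the theorem.

The hypotheses are open conditions, so it remains to find one game for each $p$. For $0<y<p$, let

$$u_1=\Big(1+p+\frac{p^3}q+y,\ -1,\ -\frac{p^2}q,\ 0\Big),\qquad u_2=\Big(-\frac p2,\ 1,\ 0,\ -1\Big).$$

Then (5.5) holds with $a^\circ=0$, and

$$(F_k)=\big(y+pq,\ \ y,\ \ y-p,\ \ -q(1-p^2)-p(p-y)\big),$$
$$(G_k)=\big(-p/2,\ \ p/2,\ \ p/2,\ \ -p-p^2/2\big).$$

So (5.9) holds. Moreover, $\lambda\to0$ as $y\to0$, and $\lambda\to\infty$ as $y\to p$. Let $y_0\in(0,p)$ be the largest $y$ with $\lambda=1$. As $y\downarrow y_0$, we have $\lambda>1$ and $v_k=c_k/(1-1/\lambda)\to\infty$, so $\Gamma$ shrinks to $a^\circ$. Hence $\Gamma\subset\mathcal R$ for $y$ slightly above $y_0$. *Q.E.D.*

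## D Proof of Theorem 5.2

Note that $d(h)\to0$ as $\epsilon\to0$. Put

$$\kappa=p\min\{p,\ 1-H_1(0),\ 1-H_2(0)\}.$$

Choose $\mu>0$ below all winning payoffs of the given game. We consider any game that satisfies (5.5), (5.9) and $\lambda_1,\lambda_2>1$, whose winning payoffs exceed $\mu$, and whose losing payoffs have absolute value less than $\zeta=\kappa\mu/4$. These games form a neighborhood of the given one. Let

$$V_0=\{a\in V:\ a_1,a_2\ge\kappa\mu/2\}.$$

This compact convex set lies in $\mathcal R$. Indeed, $l_i<\kappa\mu/2$, and a player attains his best payoff in $V$ only at a vertex where his opponent loses.

### D.1 Lemmata

**Lemma D.1** *Every $\Phi$-orbit in $V$ enters $V_0$ and stays there. The four points $a^\circ+b_k$ lie in the interior of $V_0$.*

**Proof.** Let $a\in V$, and let $\omega>0$ be the probability under $\sigma_a$ that player $i$ wins. After a win, he wins again with probability at least $p^2\ge\kappa$. After a loss with payoff at most $a_i$, he wins with probability at least $p(1-H_i(0))\ge\kappa$.

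If $a_i\ge l_i$, it follows that $\omega\ge\kappa$, and so $\sigma_au_i\ge\kappa\mu-\zeta>\kappa\mu/2$.

If $a_i<l_i$, then $a_i$ is still at least his worst payoff, so his worst outcome has probability at most $\omega/\kappa$. Therefore

$$\sigma_au_i-l_i\ge\omega(\mu-\zeta)-2\zeta\omega/\kappa>0.$$

Thus $\Psi_i>0$ on the compact set $V\cap\{a_i\le\kappa\mu/2\}$, which proves the first assertion.

Under (5.6), each player wins next period with probability at least $p\min\{p,q\}\ge\kappa$, from any outcome. So both coordinates of $a^\circ+b_k$ exceed $\kappa\mu/2$. These points are mixtures with full support, and $V$ is two-dimensional by (5.9). Hence they are also interior to $V$. *Q.E.D.*

**Lemma D.2** *There is $r_0>0$ such that, for all small $\epsilon$, the field $\Psi$ has a zero $a^*$ that satisfies the hypothesis of Lemma 4.1 [2], and every other orbit starting in $\{|z|<r_0\}$ reaches $\{|z|=r_0\}$.*

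**Proof.** We magnify the neighborhood of $a^\circ$, as is usual for systems with steep sigmoids (Plahte and Kjøglum (2005)). Let $Z=z/\epsilon$ and $X_\epsilon(Z)=\Psi(a^\circ+\epsilon Z)$, so that $\epsilon\dot Z=X_\epsilon(Z)$. Now $\xi=\xi(Z_1)$ and $\eta=\eta(Z_2)$ do not depend on $\epsilon$, and they map $\mathbb R$ onto $(0,1)$ with positive derivatives.

The entries of $P(a)$ are polynomials in the numbers $H_i\big((u_i(s)-a_i^\circ)/\epsilon-Z_i\big)$. By regularity, those with $u_i(s)\ne a_i^\circ$ converge to constants, in $C^1$ on compact sets. Hence $X_\epsilon\to X_0=(F,G)/W$ in $C^1$ on compact sets.

By (5.9), the functions

$$A(\xi)=F(\xi,0)-F(\xi,1),\qquad B(\eta)=G(1,\eta)-G(0,\eta)$$

are positive on $[0,1]$. The equation $F=0$ defines $\eta\in(0,1)$ as a continuous function of $\xi$, and $G$ changes sign along its graph. So $F$ and $G$ have a common zero $(\xi^*,\eta^*)\in(0,1)^2$, which corresponds to a point $Z^*$. Since $F$ and $G$ are affine in each variable,

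$$\begin{aligned}F&=k_1(\xi-\xi^*)-A(\xi)(\eta-\eta^*),\\ G&=k_2(\eta-\eta^*)+B(\eta)(\xi-\xi^*),\end{aligned}\tag{D.14}$$

where

$$k_1=\frac{|F_1F_3|-|F_0F_2|}{A(\xi^*)},\qquad k_2=\frac{|G_0G_2|-|G_1G_3|}{B(\eta^*)}.$$

Both constants are positive because $\lambda_1,\lambda_2>1$. Define

$$\Lambda(Z)=\int_{Z_1^*}^{Z_1}\frac{\xi(x)-\xi^*}{A(\xi(x))}\,dx+\int_{Z_2^*}^{Z_2}\frac{\eta(x)-\eta^*}{B(\eta(x))}\,dx.$$

The gradient of $\Lambda$ is bounded, and its sublevel sets at positive levels are compact neighborhoods that shrink to $Z^*$. By (D.14),

$$\nabla\Lambda\cdot X_0=\frac1W\left[\frac{k_1(\xi-\xi^*)^2}{A(\xi)}+\frac{k_2(\eta-\eta^*)^2}{B(\eta)}\right].\tag{D.15}$$

The Jacobian of $X_0$ at $Z^*$ is

$$\frac1W\begin{bmatrix}k_1\xi'&-A\eta'\\B\xi'&k_2\eta'\end{bmatrix},$$

which has positive trace and determinant. It is therefore positive definite with respect to some inner product. By $C^1$ convergence, there are a ball $\mathcal B$ around $Z^*$ and $c_1>0$ such that, for small $\epsilon$, the field $X_\epsilon$ has a zero $Z_\epsilon\to Z^*$ and

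$$\langle Z-Z_\epsilon,X_\epsilon(Z)\rangle\ge c_1\langle Z-Z_\epsilon,Z-Z_\epsilon\rangle\qquad\text{on }\mathcal B.\tag{D.16}$$

Set $a^*=a^\circ+\epsilon Z_\epsilon$.

Choose $\Lambda_0>0$ with $\{\Lambda\le\Lambda_0\}\subset\mathcal B$. Since $\xi$ and $\eta$ are strictly increasing, (D.15) is at least some $3c_2>0$ on $\{\Lambda\ge\Lambda_0\}$. Choose $r_0$ so that the disc $|z|\le r_0$ lies in $\mathcal R$ and $r_0\sup|\nabla\Lambda|\le c_2$. By (5.7), for small $\epsilon$,

$$\epsilon\dot\Lambda\ge c_2\qquad\text{whenever }\Lambda\ge\Lambda_0\text{ and }|z|\le r_0.$$

By (D.16), an orbit other than $a^*$ cannot remain in $\{\Lambda\le\Lambda_0\}$. Once it has left that set, $\Lambda$ increases at a rate bounded away from zero until $|z|=r_0$. *Q.E.D.*

### D.2 Proof of the theorem

Choose $U_0\in(0,1)$ such that $U\ge U_0$ whenever $|z|\ge r_0$, and let $K=V_0\cap\{U\ge U_0\}$. By Lemma D.1 and (5.11), $K$ is forward invariant under $\varphi$. The convex hull of the points $a^\circ+b_k$ attracts all $\varphi$-orbits, so it contains the closed orbit $\Gamma$. Hence $\Gamma$ is interior to $K$ and is an attractor. By Lemma C.1, condition (4.4) holds for small $\epsilon$.

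By Lemmas D.1 and D.2, the forward orbit of every point of $V\setminus\{a^*\}$ meets $K$. By Lemma 4.1 [2], the sequence $a_t$ almost surely has a limit point in $V\setminus\{a^*\}$. Lemma 4.4 now gives the conclusion.

For existence, take $u_1=(1+x,0,0,1)$ and $u_2=(0,1+y,1,0)$. Then

$$(F_k)=(x-2,\ \ x-1-2p,\ \ x-1-3p,\ \ px-2),$$
$$(G_k)=(y-2,\ \ (1+p)y-2,\ \ (1+2p)y-2-p,\ \ y-1-2p).$$

At $x=1+3p$ and $y=2/(1+p)$, these vectors equal

$$\big(3p-1,\ p,\ 0,\ (3p-2)(1+p)\big)\quad\text{and}\quad\frac1{1+p}\big(-2p,\ 0,\ pq,\ 1-3p-2p^2\big).$$

If $1/3<p<2/3$, lowering $x$ and raising $y$ slightly gives (5.9), with $\lambda_1$ and $\lambda_2$ as large as we wish. *Q.E.D.*

## E Proof of Theorem 5.3

### E.1 Dominant actions

Fix an integer $M$ and let $\Theta=\{1/M,2/M,\dots,2\}$. We use games of the form described in Section 5.2. Each player $i$ has one distinguished probe $d_i$. It has $\theta_i=3$, $\theta_j=-2$ for $j\ne i$, sign $+$, and a weight larger than that of any of his other probes with sign $+$. All remaining probes have $\theta\in(\Theta\cup\{-2\})^n$.

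We make one modification. Wherever $d_i$ would pay player $i$ the amount $-2$, it instead pays him

- $3$, if exactly one other player $j$ uses a probe and that probe is not $d_j$;
- $-1$, otherwise.

Then $d_i$ is strictly dominant. If all others use gold, it pays more than any alternative, by the choice of its weight. If all others use white, or if exactly one other player $j$ uses a probe and it is not $d_j$, it pays $3$, while every alternative pays at most $2$. In all remaining cases it pays $-1$, while every alternative pays $-2$.

For large $m$, every payoff is *low* (at most $-1$), *high* (at least $3$), or in $\Theta$. Given numbers $x_j(\vartheta)\in[p,1]$ for each player $j$ and each $\vartheta\in\Theta$, define the *ideal chain* as follows. Player $j$ keeps his action with probability $p$ after a low payoff, $1$ after a high payoff, and $x_j(\vartheta)$ after the payoff $\vartheta$. Set $x_j(-2)=p$ and $x_j(3)=1$, and write $x(\theta)=(x_1(\theta_1),\dots,x_n(\theta_n))$.

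### E.2 Lemmata

For a player $i$, a sign, and a vector $x\in[p,1]^n$, consider the following experiment. The colors of the players $j\ne i$ start independent and uniform, and they evolve independently. In each period, player $j$ redraws his color uniformly with probability $1-x_j$ if it is red, and with probability $q$ otherwise. The experiment continues to the next period with probability

- $x_i$, if all colors are white;
- $p+\kappa_\pm$, if all colors are gold, where $\kappa_+=q$ and $\kappa_-=0$;
- $p$, otherwise.

Let $Y_i^\pm(x)$ be the expected number of periods in which all colors are gold. From any state, the experiment ends within two periods with probability bounded away from zero. Thus $Y_i^\pm$ is continuous on $[p,1]^n$.

**Lemma E.1** *Fix the labels of the probes. For large $m$, the ideal chain has a unique invariant distribution $\sigma$, and*
$$\sigma u_i=-2+\sum_{(\theta,\pm,c)}\pm\,c\,Y_i^\pm(x(\theta))+O(\nu)$$
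*uniformly in the numbers $x_j(\vartheta)$. The sum is over the probes of player $i$.*

**Proof.** Keeping an action with probability $k$ is the same as redrawing uniformly from *all* actions with probability $(1-k)/(1-\nu)$. Payoffs depend on ordinary actions only through their colors, so we may merge actions of the same color. The state space is then independent of $m$. A redraw yields each probe with probability $\nu$ and each color with probability $(1-L\nu)/3$. The transition matrix is smooth in $(x,\nu)$, including at $\nu=0$.

If two or more probes are in use, some user of a probe has a low payoff and can drop it. If one probe is in use, either its user has a low payoff, or all other players do. In the latter case one of them can turn red, which makes the user's payoff low. Every player keeps his action with probability at least $p$. Hence a state without probes is reached within $n+1$ periods with probability bounded away from zero, uniformly in $x$ and small $\nu$.

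The states without probes communicate, because all their payoffs are low. So $\sigma$ is unique. At $\nu=0$ it is uniform on color profiles, and by smoothness it differs from this distribution by $O(\nu)$.

In particular, the states with a probe have mass $O(\nu)$. The flow into the states with two or more probes is therefore $O(\nu^2)$. Since the expected stay there is bounded, their mass is $O(\nu^2)$.

Fix a probe $(\theta,\pm,c)$ of player $i$. Let $\sigma'$ be the restriction of $\sigma$ to the states in which it is the only probe in use. These states are indexed by the colors of the other players, and the balance equations for them read

$$\sigma'=q\nu\,\iota+\sigma'Q+O(\nu^2).$$

Here $\iota$ is the uniform distribution, and $Q$ is the substochastic matrix of the experiment with parameter $x(\theta)$. Since $(I-Q)^{-1}$ is uniformly bounded, the all-gold state has mass $q\nu Y_i^\pm(x(\theta))+O(\nu^2)$. Multiply this by the payoff $\pm c/(q\nu)$. All other payoffs of player $i$ are bounded, and they equal $-2$ outside a set of mass $O(\nu)$. *Q.E.D.*

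For $J\subset\{1,\dots,n\}$, let $x^J$ be obtained from $x$ by replacing the coordinates outside $J$ with $p$.

**Lemma E.2** *Fix $i$. Every real function on $\{p,1\}^n$ is a nonnegative linear combination of the functions $x\mapsto Y_i^+(x^J)$ and $x\mapsto-Y_i^-(x^J)$, where $J\subset\{1,\dots,n\}$.*

**Proof.** The functions $\chi_J(x)=\prod_{j\in J}\mathbf 1_{x_j=1}$ form a basis. We can write

$$Y_i^\pm(x^J)=\Delta_J^\pm\,\chi_J(x)+\text{a linear combination of the }\chi_{J'}(x)\text{ with }J'\subsetneq J.$$

Here $\Delta_J^\pm$ is the mixed difference of $Y_i^\pm$ between $1$ and $p$ in the coordinates of $J$, with the other coordinates held at $p$. It suffices to show that $\Delta_J^+$ and $\Delta_J^-$ are nonzero and have the same sign. Induction on $|J|$ then puts both $\chi_J$ and $-\chi_J$ in the cone.

Number the periods of the experiment from zero. For disjoint $A,B\subset\{0,\dots,t-1\}$, let $\pi_{x_j}(t,A,B)$ be the probability that the color of player $j$ is white at all times in $A$ and gold at all times in $B\cup\{t\}$. The continuation probability in a given period equals

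$$p+(x_i-p)\mathbf 1_{\text{all white}}+\kappa_\pm\mathbf 1_{\text{all gold}}.$$

Expand the product of these probabilities over the periods before $t$, and use independence. With $0^0=1$, we obtain

$$Y_i^\pm(x)=\sum_{t\ge0}\ \sum_{A,B}\ p^{\,t-|A|-|B|}\,\kappa_\pm^{|B|}\,(x_i-p)^{|A|}\prod_{j\ne i}\pi_{x_j}(t,A,B).\tag{E.17}$$

Each term is a product of nonnegative functions of single coordinates, and the factor in $x_i$ is nondecreasing. The color process with $x_j=1$ is the process with $x_j=p$, stopped when it first turns red. Hence $\pi_1(t,A,B)\le\pi_p(t,A,B)$. The mixed difference of each term of (E.17) is therefore zero or has the sign $(-1)^{|J\setminus\{i\}|}$.

At least one term has a nonzero difference. Take $t=2$ and $B=\emptyset$, with $A=\{0\}$ if $i\in J$ and $A=\emptyset$ otherwise. The path white, red, gold has positive probability when $x_j=p$ and is impossible when $x_j=1$, so $\pi_1<\pi_p$ for this term. *Q.E.D.*

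### E.3 Proof of the theorem

We work with one coordinate $i$ at a time and put $\delta'=\delta/(5n)$. By Lemma E.2, there are nonnegative combinations $E^+$ and $E^-$ of the functions $\pm Y_i^\pm(x^J)$ such that $E^\pm$ equals $\pm1$ at $(1,\dots,1)$ and zero at every other point of $\{p,1\}^n$. They are continuous on $[p,1]^n$ and do not depend on $M$.

Choose a smooth function $g$, supported in $(-1,2)^n$, with

$$|g(a)-f_i(a)-a_i-2|<\delta'\qquad\text{on }[0,1]^n.$$

Let $\omega=(-1)^n\partial_1\cdots\partial_ng$. Then $g(a)$ is the integral of $\omega$ over $\{\theta>a\}$, where the inequality is coordinatewise. Hence, uniformly on $[0,1]^n$,

$$g(a)=M^{-n}\sum_{\theta\in\Theta^n}\omega(\theta)\mathbf 1_{\theta>a}+O(1/M).\tag{E.18}$$

Consider the expression

$$\Sigma_i=M^{-n}\sum_{\theta\in\Theta^n}|\omega(\theta)|\,E^{\operatorname{sign}\omega(\theta)}(x(\theta)),$$

in which terms with $\omega(\theta)=0$ are omitted. Replacing the coordinates of $\theta$ outside $J$ with $-2$ turns $x(\theta)$ into $x(\theta)^J$. So $\Sigma_i$ is a finite sum of terms $\pm cY_i^\pm(x(\theta))$ with $c>0$ and $\theta\in(\Theta\cup\{-2\})^n$. Give player $i$ one probe for each term.

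Next add $d_i$. Its term in Lemma E.1 is a positive constant. Cancel it with a probe that has $\theta=(-2,\dots,-2)$, sign $-$ and a suitable weight. By splitting this last probe into copies with the same total weight, we give all players the same number $L$ of probes. Lemma E.1 now reads

$$\sigma u_i=-2+\Sigma_i+O(\nu).\tag{E.19}$$

Given $a\in[0,1]^n$ and $h$, set $x_j(\vartheta)=h_j(\vartheta-a_j)$ for $\vartheta\in\Theta$. Each $a_j$ is at distance less than $1/(2M)$ from at most one point of $\Theta$. So at most $n(2M)^{n-1}$ vectors $\theta\in\Theta^n$ have $|\theta_j-a_j|<1/(2M)$ for some $j$. They contribute $O(1/M)$ both to $\Sigma_i$ and to the sum in (E.18), whatever the sigmoids are. For every other $\theta$, we have $E^\pm(x(\theta))\to\pm\mathbf 1_{\theta>a}$ uniformly as $d(h)\to0$. Thus

$$|\Sigma_i-g(a)|\le O(1/M)+o(1)\qquad\text{as }d(h)\to0,\tag{E.20}$$

uniformly in $a$.

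Choose $M$ so that the first error in (E.20) is below $\delta'$ for every $i$. This fixes the probes. Then choose $m$ so that the error in (E.19) is below $\delta'$ for every $i$. This fixes the game.

For this game, $P(a)$ differs from the matrix of the ideal chain by $O(d(h))$, uniformly on $[0,1]^n$. The ideal matrices form a compact set, and each has a unique invariant distribution. Hence $\sigma_au_i-\sigma u_i\to0$ uniformly. Choose $\epsilon$ so that $d(h)<\epsilon$ makes both this difference and the second error in (E.20) smaller than $\delta'$.

Adding the five errors gives $|\sigma_au_i-a_i-f_i(a)|<\delta/n$ for every $i$, as required. If $n=2$ and $f$ is symmetric, give player 2 the mirror images of the probes of player 1. The resulting game is symmetric. *Q.E.D.*
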